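\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{construction}[thm]{Construction}
\newtheorem{algo}{Algorithm}

\newcommand{\eps}{\varepsilon}
\newcommand{\Ninf}{\mathbb{N}_\infty}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathcal{R}}

\title{Verifying Weak and Strong $k$-Step Opacity\\ without Product Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weak and strong $k$-step opacity express that an observer of a discrete-event
system cannot detect a visit to a secret state within the last $k$ observable
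steps. Balun and Masopust proved that both properties can be verified in time
$O((n+m)2^n)$, independently of $k$, where $n$ is the number of states and $m$
is the number of transitions of the projected automaton. We give a shorter
proof, under the same convention that operations on sets of states have unit
cost. For either property, we list one family of state sets forwards and one
backwards, and compare them by means of a single table. For strong opacity,
where every state is secret or nonsecret, a one-step induction replaces the
normalization, the reduction to weak opacity, and the analysis of the enlarged
observers. The argument applies to nondeterministic systems, and additional
lookup tables lower the time to $O((n+\ell)2^n)$ for $\ell$ observable events.
We also give a short proof of the reduction itself.
\end{abstract}

\section{Introduction}

A system is opaque if an intruder who knows its model, but sees only some of
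its events, can never be sure of its secret. When the secret is a set of
states, later observations may disclose a state that was well hidden at the
time of the visit. Weak $k$-step opacity \citep{SH11} forbids such a disclosure
for $k$ observable steps. Strong $k$-step opacity \citep{FM15} further forbids
the intruder to learn that a secret state was visited at some unspecified time
during those steps.

Consider a system with $n$ states and $\ell$ observable events whose projected
automaton has $m\le \ell n^2$ transitions. Weak $k$-step opacity has been
verified by state estimators \citep{SH11}, by the two-way observer
\citep{YL17,Lan20}, by language comparisons \citep{W22}, and by state trees
\citep{LHL23}. The bounds for these methods either grow with $k$ or contain the
factor $4^n$. \citet{BM22} obtained time $O((n+m)2^n)$ and space $O(n2^n)$ for
all $k$ by searching the product of the projected automaton with a second
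observer.

They obtained the same bounds for strong $k$-step opacity of deterministic
systems, improving on \citet{FM15}, \citet{Ma21}, and \citet{W22}. Their proof
normalizes the system, reduces the normalized instance to weak opacity, and
shows that neither step spoils the bound on the observer. \citet{HZL22,HZL24}
avoid the reduction by building several auxiliary automata and a product of two
of them, in time $O((|\Sigma_o||\Sigma_{uo}|+|\Sigma|)n^22^n)$. As they explain
in the latter paper, their variant of strong opacity is weaker than that of
Falcone and Marchand.

In this paper, we prove the bounds of Balun and Masopust for both notions
(Theorems~\ref{thm:weakcost} and~\ref{thm:strongcost}), in the unit-cost model
of Section~\ref{sec:prelim}, with no product automaton and no change of the
state set. Both algorithms only ask questions of one form:
\begin{center}
\emph{Does every state estimate that meets the set $C$ also meet the set $D$?}
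\end{center}
One table, filled in by a one-line recurrence, answers each such question in
constant time. Weak opacity consists of such questions by definition. Strong
opacity does so by Theorem~\ref{thm:strong}, the main step of the paper: it
suffices to check that a secret-free ending of a run can always be made one
observable step longer, possibly by changing the run.

The proof also covers strong opacity of nondeterministic systems. It further
shows that, with $r$ nonsecret states, strong $\infty$-step opacity is strong
$(2^r-1)$-step opacity (Corollary~\ref{cor:k}), and that extra lookup tables
reduce the time to $O((n+\ell)2^n)$ (Corollary~\ref{cor:fast}). Although we do
not need the reduction of strong to weak opacity, it is a result of
\citet{BM22} in its own right, and we prove it as Theorem~\ref{thm:red}. We do
not revisit their completeness results for complexity classes.

Several ingredients are known. The comparison of forward and backward estimates
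is due to \citet{YL17}. The table is the zeta transform of \citet{Y37}, a
standard tool for disjointness questions \citep{BHKK09}. The nonsecret part of
the system is used by \citet{BM22} and \citet{HZL22}, and a backward subset
construction for strong opacity, of size growing with $k$, by \citet{W22}. We
are not aware of an earlier occurrence of Theorem~\ref{thm:strong}, or of an
earlier use of the table for opacity.

\section{Preliminaries}\label{sec:prelim}

Let $\Ninf=\{0,1,2,\dots\}\cup\{\infty\}$. A \emph{discrete-event system} (DES)
is a nondeterministic finite automaton $G=(Q,\Sigma,\delta,I)$ with a nonempty
set $I$ of initial states, whose events are split into observable events
$\Sigma_o$ and unobservable events $\Sigma_{uo}$. We identify transition
functions with sets of transitions, and extend them to sets of states and sets
of strings as usual. The projection $P\colon\Sigma^*\to\Sigma_o^*$ erases the
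unobservable events, and $L(G)=\{s\mid\delta(I,s)\ne\emptyset\}$. The
\emph{projected automaton} has the transition function
$\gamma(q,a)=\delta(q,P^{-1}(a))$ for $a\in\Sigma_o$. We write $n=|Q|$,
$\ell=|\Sigma_o|$, and $m=|\gamma|$. Observable events that label no transition
can be discarded, so $\ell\le m\le\ell n^2$.

A \emph{path} is a sequence $q_0\sigma_1q_1\cdots\sigma_jq_j$ of consecutive
transitions, and a \emph{run} is a path with $q_0\in I$. The
\emph{observation at position $i$} is $P(\sigma_1\cdots\sigma_i)$; the
observation of the path is that at position $j$. Throughout, $u$ and $v$ range
over $\Sigma_o^*$. Two sets \emph{meet} if they intersect. For
$\rho\subseteq Q\times\Sigma_o\times Q$ and $T\subseteq Q$, we put
$\rho^{-1}(T,v)=\{q\in Q\mid\rho(q,v)\text{ meets }T\}$, so that
$\rho^{-1}(T,av)=\rho^{-1}(\rho^{-1}(T,v),a)$.

A set of states is stored as a bit vector in one machine word. Boolean
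operations on words and array accesses have unit cost, as they do in the
analysis of \citet{BM22}. Our time bounds exclude the linear time for reading
the input. Our space bounds exclude the input and its projected transition
relations, each of which has at most $m$ elements. Such a relation is computed
by combining each observable transition with the transitive closure of the
unobservable ones. This takes time $O(n^3+mn^2)$, which is within every
verification bound below.

The first lemma is the ordinary subset construction.

\begin{lem}\label{lem:list}
Let $\rho\subseteq\gamma$, $T\subseteq Q$, and $k\in\Ninf$. The families
$\{\rho(T,v)\mid |v|\le k\}$ and $\{\rho^{-1}(T,v)\mid |v|\le k\}$ can be listed
in time $O((1+m)2^n)$ using $O(2^n)$ words.
\end{lem}
\begin{proof}
Run a breadth-first search from $T$ on the subsets of $Q$, following $\rho$
forwards or backwards. Stop after level $k$ or at the first empty level, so
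that the level counter never exceeds $2^n$. Each set is expanded at most once,
and one pass through $\rho$, grouped by events, yields its successors.
\end{proof}

For a family $\F\subseteq 2^Q$ and sets $C,D\subseteq Q$, we write
\[
  C\preceq_\F D \qquad\text{if every member of $\F$ that meets $C$ also meets $D$.}
\]

\begin{lem}\label{lem:table}
Given $\F$, a table of $2^n$ words can be computed in time $O(n2^n)$ from which
$C\preceq_\F D$ is decided in constant time for any $C,D\subseteq Q$.
\end{lem}
\begin{proof}
For $Y\subseteq Q$, let $K(Y)$ be the union of the members of $\F$ contained in
$Y$. Every proper subset of $Y$ lies in $Y-\{q\}$ for some $q\in Y$, and hence
\[
  K(Y)=Y \ \text{ if } Y\in\F, \qquad
  K(Y)=\bigcup_{q\in Y}K(Y-\{q\}) \ \text{ otherwise.}
\]
We fill in $K$ in increasing order of the bit vectors. A set misses $D$ exactly
when it is contained in $Q-D$. Thus $C\preceq_\F D$ if and only if
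$K(Q-D)\cap C=\emptyset$.
\end{proof}

\section{Verification of Weak $k$-Step Opacity}\label{sec:weak}

Here the sets $Q_S$ of secret and $Q_{NS}$ of nonsecret states are arbitrary;
in particular, a state may belong to neither. A set $T\subseteq Q$ is
\emph{possible at $(u,v)$} if there are strings $s$ and $t$ with $P(s)=u$,
$P(t)=v$, and $\delta(\delta(I,s)\cap T,t)\neq\emptyset$. In other words, some
run with observation $uv$ is in $T$ at a position with observation $u$. In
these terms, Definition~1 of \citet{BM22} reads as follows.

\begin{defn}\label{def:weak}
Let $k\in\Ninf$. A DES $G$ is \emph{weakly $k$-step opaque} if, for all $u$ and
$v$ with $|v|\le k$, the set $Q_{NS}$ is possible at $(u,v)$ whenever $Q_S$ is.
\end{defn}

Let $X(u)=\gamma(\delta(I,\Sigma_{uo}^*),u)$ be the set of states in which runs
with observation $u$ end. Let $B(v)=\gamma^{-1}(Q,v)$ be the set of states in
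which paths with observation $v$ start.

\begin{algo}[Weak $k$-step opacity]\label{alg:weak}\leavevmode
\begin{enumerate}
\item List $\X=\{X(u)\mid u\in\Sigma_o^*\}$ and compute its table.
\item List $\B=\{B(v)\mid |v|\le k\}$.
\item Return \texttt{true} if and only if
      $B\cap Q_S\preceq_\X B\cap Q_{NS}$ for every $B\in\B$.
\end{enumerate}
\end{algo}

As an example, take the system with $I=\{1,3\}$, two observable transitions
$(1,a,2)$ and $(3,a,4)$, $Q_S=\{1,4\}$, and $Q_{NS}=\{2,3\}$. The nonempty
members of $\X$ are $\{1,3\}$ and $\{2,4\}$. For $k\ge1$, those of $\B$ are $Q$
and $\{1,3\}$. Both tests $\{1,4\}\preceq_\X\{2,3\}$ and $\{1\}\preceq_\X\{3\}$
succeed, and the algorithm returns \texttt{true}.

\begin{thm}\label{thm:weakcost}
For every DES and every $k\in\Ninf$, Algorithm~\ref{alg:weak} decides weak
$k$-step opacity in time $O((n+m)2^n)$ using $O(2^n)$ words.
\end{thm}
\begin{proof}
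A set $T$ is possible at $(u,v)$ if and only if $X(u)$ meets $B(v)\cap T$.
Hence step~3 is Definition~\ref{def:weak}. It makes at most $2^n$ tests, and
the bounds follow from Lemmas~\ref{lem:list} and~\ref{lem:table}.
\end{proof}

This gives Theorems~2 and~3 of \citet{BM22} for a different algorithm; note
that $O(2^n)$ sets of states occupy $O(n2^n)$ bits. The criterion in step~3 is
that of the two-way observer \citep{YL17}. The factor $4^n$ of that method
comes from visiting pairs of members of $\X$ and $\B$, which the table makes
unnecessary.

\section{Verification of Strong $k$-Step Opacity}\label{sec:strong}

As in \citet{FM15} and \citet{BM22}, every state is now secret or nonsecret. We
write $N=Q-Q_S$, and $G_N$ for the restriction of $G$ to the states of $N$.

\begin{defn}\label{def:strong}
Let $k\in\Ninf$. A DES $G$ is \emph{strongly $k$-step opaque} if every string
of $P(L(G))$ is the observation of a run that is in $N$ at each position
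followed by at most $k$ observable events.
\end{defn}

In a deterministic DES, runs correspond to strings and positions to prefixes,
so this is Definition~4 of \citet{BM22}. We do not assume determinism.

The \emph{$u$-entry} of a run is its first position with observation $u$. Thus
the entries of a run are position $0$ and the positions that immediately follow
an observable event. We call a pair $(u,v)$ \emph{covered} if some run with
observation $uv$ stays in $N$ from its $u$-entry on.

\begin{lem}\label{lem:covered}
A DES $G$ is strongly $k$-step opaque if and only if every pair $(u,v)$ with
$uv\in P(L(G))$ and $|v|\le k$ is covered.
\end{lem}
\begin{proof}
Split a string of $P(L(G))$ as $uv$, where $v$ is its longest suffix of length
at most $k$. In a run with this observation, the positions followed by at most
$k$ observable events are those from the $u$-entry on. So
Definition~\ref{def:strong} asks that $(u,v)$ be covered. A run that covers
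$(u,v)$ also covers the splits with shorter suffixes.
\end{proof}

\subsection{Verifying Strong $k$-Step Opacity}

For $a\in\Sigma_o$, let $\eta(q,a)=\delta(q,\Sigma_{uo}^*a)$, and let $\eta_N$
be defined in the same way in $G_N$. Then
$\eta_N\subseteq\eta\subseteq\gamma$. We put
\[
  E(u)=\eta(I,u) \qquad\text{and}\qquad R(v)=\eta_N^{-1}(N,v).
\]
The set $E(u)$ consists of the states at the $u$-entries of runs, and it is
nonempty exactly when $u\in P(L(G))$. The set $R(v)$ consists of the states in
which paths of $G_N$ with observation $v$ start, because trailing unobservable
events can be dropped from such a path. Cutting a run at its $u$-entry, or
joining two paths there, shows that
\begin{equation}\label{eq:cov}
  (u,v)\text{ is covered} \iff E(u)\text{ meets }R(v).
\end{equation}

\begin{algo}[Strong $k$-step opacity]\label{alg:strong}\leavevmode
\begin{enumerate}
\item List $\E=\{E(u)\mid u\in\Sigma_o^*\}$ and compute its table.
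\item List $\R=\{R(v)\mid |v|<k\}$.
\item Return \texttt{true} if and only if
  \begin{enumerate}
  \item[(a)] $Q\preceq_\E N$, and
  \item[(b)] $\eta^{-1}(R,a)\preceq_\E\eta_N^{-1}(R,a)$ for every $R\in\R$ and
             $a\in\Sigma_o$.
  \end{enumerate}
\end{enumerate}
\end{algo}

In the example of Section~\ref{sec:weak}, $\E=\X$ and (a) holds. For
$R=R(\eps)=\{2,3\}$, condition (b) reads $\{1\}\preceq_\E\emptyset$, which
fails. The system is thus strongly $0$-step opaque, but not strongly $1$-step
opaque.

\begin{thm}\label{thm:strong}
A DES $G$ is strongly $k$-step opaque if and only if (a) and (b) hold.
\end{thm}
\begin{proof}
By~\eqref{eq:cov}, condition (a) says that $(u,\eps)$ is covered for every
$u\in P(L(G))$. Next, $E(u)$ meets $\eta^{-1}(R(v),a)$ if and only if $E(ua)$
meets $R(v)$, and $\eta_N^{-1}(R(v),a)=R(av)$. By~\eqref{eq:cov} again,
condition (b) says that, for all $u$, $a$, and $v$ with $|v|<k$,
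\[
  (ua,v)\text{ is covered} \implies (u,av)\text{ is covered}.
\]
If $G$ is strongly $k$-step opaque, both statements hold by
Lemma~\ref{lem:covered}, since a covered pair $(ua,v)$ has $uav\in P(L(G))$.
Conversely, they are the base and the step of an induction on $|v|$ showing
that every pair $(u,v)$ with $uv\in P(L(G))$ and $|v|\le k$ is covered.
\end{proof}

The point of the induction is that both sides of the test in (b) are determined
by one event and the single set $R(v)$. We never have to follow the paths of
$G$ and of $G_N$ side by side.

\subsection{Complexity Analysis of Algorithm~\ref{alg:strong}}

\begin{thm}\label{thm:strongcost}
For every DES and every $k\in\Ninf$, Algorithm~\ref{alg:strong} decides strong
$k$-step opacity in time $O((n+m)2^n)$ using $O(2^n)$ words.
\end{thm}
\begin{proof}
Correctness is Theorem~\ref{thm:strong}. Lemmas~\ref{lem:list}
and~\ref{lem:table} bound steps~1 and~2. For each of the at most $2^n$ sets
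$R\in\R$, one pass through $\eta$ and $\eta_N$ produces the $\ell\le m$ tests
of~(b), and each test takes constant time.
\end{proof}

This contains the bounds of Theorem~14 of \citet{BM22}. Two refinements follow
with little further work.

\begin{cor}\label{cor:k}
A DES with $r$ nonsecret states is strongly $\infty$-step opaque if and only if
it is strongly $(2^r-1)$-step opaque.
\end{cor}
\begin{proof}
The set $R=\emptyset$ satisfies (b) trivially. If $v$ is a shortest string
yielding a given nonempty set $R(v)$, then its $|v|+1$ suffixes yield distinct
nonempty subsets of $N$. Hence $|v|<2^r-1$, and the nontrivial tests for
$k=2^r-1$ and for $k=\infty$ are the same.
\end{proof}

For comparison, \citet{Ma21} give the bound $n(2^n-1)$ on $k$. For their
variant of the notion, \citet{HZL22} give $\hat n2^r-1$, where $\hat n$ is the
number of states reachable from secret states.

\begin{cor}\label{cor:fast}
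With $O(\ell 2^{n/2})$ additional words, Algorithms~\ref{alg:weak}
and~\ref{alg:strong} run in time $O((n+\ell)2^n)$.
\end{cor}
\begin{proof}
We use the table splitting familiar from bit-parallel pattern matching
\citep{NR02}. Divide $Q$ into two halves. For each of $\gamma$, $\eta$, and
$\eta_N$, and for each event, tabulate the image and the preimage of every
subset of either half. If states are added one at a time, each entry costs one
union. The image or preimage of an arbitrary set is now the union of two
entries, so every pass through a relation is replaced by $O(\ell)$ operations.
\end{proof}

\subsection{Weak versus Strong $k$-Step Opacity}

\citet{BM22} reduce strong to weak opacity by attaching a copy of $G_N$ to $G$
through a new unobservable event. They first make $G$ \emph{normal}, which
means that no unobservable transition leads from a secret to a nonsecret state.
We use their construction, but skip the normalization. Instead, one bit marks
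the entries, and the copy can be reached only from there.

\begin{construction}\label{cons}
Let $N'=\{q'\mid q\in N\}$ be a copy of $N$, and let $e$ be a new unobservable
event. The DES $G'$ has the secret states $Q\times\{0,1\}$, the nonsecret
states $N'$, the initial states $I\times\{1\}$, and the transitions
\begin{enumerate}
\item $((p,i),\sigma,(q,j))$ for $(p,\sigma,q)\in\delta$ and $i\in\{0,1\}$,
      where $j=1$ if $\sigma\in\Sigma_o$ and $j=0$ otherwise;
\item $(p',\sigma,q')$ for every transition $(p,\sigma,q)$ of $G_N$;
\item $((q,1),e,q')$ for $q\in N$.
\end{enumerate}
Let $G''$ be defined in the same way without the bits. It consists of $G$ with
all states secret, the nonsecret copy of $G_N$, and the transitions $(q,e,q')$
for $q\in N$.
\end{construction}

The system $G'$ is built in linear time, has at most $3n$ states, has the same
observable events as $G$, and is deterministic if $G$ is. The system $G''$ is
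that of Construction~9 of \citet{BM22}, so the second claim below contains
their Theorem~10.

\begin{thm}\label{thm:red}
For every $k\in\Ninf$, a DES $G$ is strongly $k$-step opaque if and only if
$G'$ is weakly $k$-step opaque. If $G$ is normal, the same holds with $G''$ in
place of $G'$.
\end{thm}
\begin{proof}
A run of $G'$ is a run of $G$ that may take $e$ once, at an entry, provided
that it stays in $N$ from that entry on. Its states are secret before $e$ and
nonsecret after $e$. Hence the secret states of $G'$ are possible at $(u,v)$ if
and only if $uv\in P(L(G))$. The nonsecret states of $G'$ are possible at
$(u,v)$ if and only if some run of $G$ with observation $uv$ stays in $N$ from
its $u_0$-entry on, for some prefix $u_0$ of $u$; that is, if and only if
$(u,v)$ is covered. Definition~\ref{def:weak} for $G'$ is therefore the
condition of Lemma~\ref{lem:covered}.

In $G''$, a run may take $e$ at any position from which it stays in $N$. If $G$
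is normal, a run that is in $N$ at some position has been in $N$ since its
latest entry. The event $e$ can thus be moved back to that entry, and the same
argument applies.
\end{proof}

\section{Conclusions}

Weak and strong $k$-step opacity can both be verified by two subset
constructions on the original state set and one table. For the weak notion, the
table evaluates the definition directly. For the strong notion, it evaluates
the base and the step of an induction on the length of the secret-free ending
of a run. This reproves the bounds of \citet{BM22}, extends them to strong
opacity of nondeterministic systems and, with additional lookup tables,
replaces $m$ by $\ell$ in the running time.

The factor $2^n$ remains. For weak opacity, the strong exponential time
hypothesis excludes time $2^{n/c}$, up to polynomial factors, for every $c>2$
\citep{BMO23}. Our results do not narrow this gap.

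\end{document}
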